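\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Positive Dilation for John Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Let $\lambda_d$ be the least factor such that every compact $X\subset\RR^d$ is covered by a translate of $\lambda_dT$ for some simplex $T$ with vertices in $X$. It was known that $d\le\lambda_d\le d+2$. We show that $\lambda_d\le d+2-\delta_d$ with an explicit, very small $\delta_d>0$, so the factor $d+2$ is optimal in no dimension. We also show that $\lambda_d\ge d+2-O(d^{-1/11})$, so any such gain must tend to zero. This determines $\lambda_d$ up to an additive $o(1)$.
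\end{abstract}

\section{Introduction}
To reconstruct a linear function on a set $X\subset\RR^d$ from costly queries, Paes Leme and Schneider \cite{PS} use a simplex $T$ with vertices in $X$ such that a dilate of $T$ covers $X$. For negative dilation the factor $-d$ suffices. For positive dilation they gave the lower bound $d$ and the upper bound $d^2$.

Lu \cite{Lu} lowered the upper bound to $d+2$ by taking a simplex of maximum volume, and showed that the factor $2$ is not enough in the plane. For convex bodies the bound $d+2$ goes back to Lassak \cite{La}, who deduced that the Banach--Mazur distance from any convex body to the simplex is at most $d+2$; see \cite{LS} for a survey of this distance. In the plane the better bound $9/4$ is due to Fleischer, Mehlhorn, Rote, Welzl and Yap \cite{F}. In general dimension we know of no improvement at either end of the interval $[d,d+2]$.

We improve both ends. The optimal factor $\lambda_d$ satisfies, for all $d\ge2$,
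\[
d+2-Cd^{-1/11}\ \le\ \lambda_d\ \le\ d+2-(d+1)^{-(2d+3)^{2d(d+1)}},
\]
where $C$ is an absolute constant. Thus $\lambda_d-d$ is always less than $2$, and tends to $2$. In particular no theorem with factor $d+1$, or $d+1.99$, holds in high dimension.

The upper bound also lowers Lassak's bound on the Banach--Mazur distance. It is of interest only for $d\ge3$, in view of \cite{F}. The lower bound uses non-convex sets, and we make no claim that it holds for convex bodies.

\section{Background}
John's theorem \cite{J} places every convex body in $\RR^d$ between two concentric ellipsoids that are homothetic with ratio $d$. We study the analogue for simplices. Throughout, $d\ge2$ and $X\subset\RR^d$ is compact and not contained in a hyperplane. (Lower-dimensional sets are treated in their affine hull, where the factor $d+1$ suffices.)

\begin{defn}
A simplex of $X$ is the convex hull $T$ of $d+1$ affinely independent points of $X$. Let $\lambda(T,X)$ be the least $\lambda>0$ such that a translate of $\lambda T$ contains $X$, and let
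\[
\lambda_d=\sup_X\inf_T\lambda(T,X).
\]
\end{defn}

For a vertex $v$ of $T$, let $\ell_v$ be the affine function equal to $1$ at $v$ and to $0$ at the other vertices. Put
\[
m_v=\max_{x\in X}\,(-\ell_v(x))\ge0 .
\]
The following formula is due to Nevskii \cite{N}.

\begin{lem}\label{formula}
$\lambda(T,X)=1+\sum_v m_v$.
\end{lem}

\begin{proof}
For $\lambda>0$, the translates of $\lambda T$ are exactly the sets $\{x:\ell_v(x)\ge-c_v\text{ for all }v\}$ with $1+\sum_vc_v=\lambda$. Such a set contains $X$ if and only if $c_v\ge m_v$ for all $v$.
\end{proof}

By compactness $X$ has a maximum volume simplex (MVS). Replacing a vertex $v$ by a point $x$ multiplies the signed volume by $\ell_v(x)$. Hence an MVS has $|\ell_v|\le1$ on $X$, and Lemma \ref{formula} gives the known bound.

\begin{thm}[\cite{La,Lu}]\label{old}
If $T$ is an MVS of $X$, then $\lambda(T,X)\le d+2$.
\end{thm}

This leaves two questions.

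\medskip
\noindent\textbf{Question 1:} Can a better choice of simplex always bring the factor below $d+2$?

\medskip
\noindent\textbf{Question 2:} Is there a constant $c<2$ such that the factor $d+c$ suffices in all dimensions?

\medskip
Section 3 answers the first question affirmatively, and Section 4 answers the second negatively.

\section{$d+2-\delta_d$ upper bound}
Theorem \ref{old} cannot be improved for an arbitrary MVS. For example, in the $5$-dimensional hyperplane $\sum x_i=1$ of $\RR^6$, let $X$ consist of the six unit vectors and
\begin{gather*}
(-1,1,1,0,0,0),\qquad(1,-1,-1,1,1,0),\\
(0,1,1,-1,-1,1),\qquad(0,0,0,1,1,-1).
\end{gather*}
After coordinates $2,3,6$ are negated, each of the ten vectors is, up to sign, the indicator of an interval. So they form a totally unimodular matrix, and the unit vectors span an MVS. It has $m_v=1$ for every $v$, so its factor is exactly $7$.

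We therefore search among all simplices of nearly maximum volume. If such a simplex has factor close to $d+2$, then behind each of its facets lies another simplex of nearly maximum volume. A finite family cannot be closed under crossing facets, as the familiar straight-line walk in a triangulation shows. Rounding makes the family finite, with a size that does not depend on $X$.

\begin{thm}\label{upper}
Let $K=(2d+3)^{2d(d+1)}$ and $\delta_d=(d+1)^{-K}$. Every $X\subset\RR^d$ has a simplex $T$ such that $X$ is covered by a translate of $(d+2-\delta_d)T$.
\end{thm}

\begin{proof}
Write $n=d+1$ and $\delta=\delta_d$. Suppose the theorem fails. By Lemma \ref{formula}, every simplex of $X$ then satisfies
\begin{equation}\label{contra}
\sum_v m_v>n-\delta .
\end{equation}
In barycentric coordinates with respect to an MVS, $X$ is a subset of $\{x\in[-1,1]^n:\sum x_i=1\}$ containing the unit vectors. We identify a simplex with ordered vertices with the $n\times n$ matrix $M$ having these vertices as columns. Then $|\det M|\le1$ whenever the columns lie in $X$.

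For $0\le k\le K$ put $\epsilon_k=\delta(n^k-1)/d$. Then $\epsilon_{k+1}=n\epsilon_k+\delta$ and $\epsilon_K\le1/2$. Let $\mathcal F_k$ be the set of matrices $M$ with columns in $X$ and $|\det M|\ge1-\epsilon_k$.

\medskip
\noindent\textbf{Step 1: crossing a facet.}
Let $M\in\mathcal F_k$ with $k<K$. Obtain $M^i$ by replacing the $i$th column by a point of $X$ that minimizes $\ell_i$. Then $\det M^i=-m_i\det M$, and \eqref{contra} gives
\[
\sum_{i=1}^n\bigl(1-|\det M^i|\bigr)\le n-(1-\epsilon_k)(n-\delta)\le\epsilon_{k+1}.
\]
Each term on the left is nonnegative. So for every $i$ we have $M^i\in\mathcal F_{k+1}$, and $\det M^i$ and $\det M$ have opposite signs.

\medskip
\noindent\textbf{Step 2: rounding.}
For $x\in X$, define $\hat x$ by rounding the first $d$ coordinates to nearest multiples of $1/(2n^2)$, with a fixed rule for ties, and choosing the last coordinate so that the sum is $1$. Then $\|\hat x-x\|_1\le d/(2n^2)<1/(2n)$. Define $\hat M$ by rounding each column. There are at most $(4n^2+1)^{dn}\le K$ rounded matrices.

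Let $M\in\mathcal F_K$. The unit vectors lie in $X$, so by Cramer's rule every entry of $M^{-1}$ has absolute value at most $2$. Thus $M^{-1}(\hat M-M)$ has norm less than $1$ as an operator on $\ell_1^n$. All matrices on the segment from $M$ to $\hat M$ are therefore invertible, and $\det\hat M$ has the same sign as $\det M$.

The $K+1$ sets $\mathcal G_k=\{\hat M:M\in\mathcal F_k\}$ are nonempty, nested, and of size at most $K$. Hence $\mathcal G_k=\mathcal G_{k+1}$ for some $k<K$. By Step 1, every facet of every simplex in $\mathcal G_k$ is also a facet of a simplex in $\mathcal G_k$ lying on its other side.

\medskip
\noindent\textbf{Step 3: following a line.}
Let $U$ be the union of the finitely many simplices in $\mathcal G_k$. It is compact. Relative interior points of facets are interior to $U$, so the boundary of $U$ is covered by finitely many $(d-2)$-dimensional faces.

Choose $p\in U$ outside these faces. The lines through $p$ that meet a given face lie in a hyperplane, so some line through $p$ misses all the faces. This line meets $U$ but not its boundary, which is impossible because $U$ is bounded.
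\end{proof}

If $X$ is a convex body then $T\subset X$, so its Banach--Mazur distance to the simplex is at most $d+2-\delta_d$.

\section{Lower bound $d+2-o(1)$ when $d\to\infty$}
We first rewrite Lemma \ref{formula}. Put $a_v=\ell_v(0)$ and let $L_v=\ell_v-a_v$ be the linear part of $\ell_v$. Then $\sum_va_v=1$ and $\sum_va_vv=0$. Define the \emph{surplus} of the vertex $v$ by
\begin{equation}\label{surplus}
\eta_v=m_v-1+2a_v=\max_{x\in X}\,\bigl(-L_v(v+x)\bigr).
\end{equation}
Lemma \ref{formula} becomes
\begin{equation}\label{total}
\lambda(T,X)=d+\sum_v\eta_v .
\end{equation}

If $-v\in X$ then $\eta_v\ge0$, which gives the lower bound $d$ for symmetric sets. To gain almost $2$ more, we take many copies of a symmetric set of six points in the plane and shift the points slightly. The shifts produce a surplus that is quadratic in two averages of signs. Some points have two approximate antipodes, and using the better one in \eqref{surplus} supplies the rest. Auxiliary spheres help to exclude simplices whose vertices are spread unevenly over the copies.

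\begin{thm}\label{lower}
There is an absolute constant $C$ such that for every $d\ge2$ there is a compact set $X\subset\RR^d$ all of whose simplices $T$ satisfy
\[
\lambda(T,X)\ge d+2-Cd^{-1/11}.
\]
\end{thm}

\noindent\textbf{The construction.}
By enlarging $C$ we may assume that $d$ is large. Fix the constants
\[
R=128,\qquad\tau=10^{-5},\qquad\Gamma=1/\tau,\qquad b=4(\Gamma+1)^2+1 .
\]
Let $P$ be the largest integer with $(3b+2)P^{11}\le d$, and put
\[
N=P^2,\qquad r=P^7,\qquad n=rN^2=P^{11},\qquad\kappa=N^{-2}=P^{-4},
\]
\[
\alpha=\sqrt{\frac{R}{nN}},\qquad\beta=\sqrt{\frac{P}{nN}}=\frac{\kappa}{N}.
\]
From now on $P$ is sufficiently large, and all implied constants are absolute. Decompose
\[
\RR^d=E\oplus Z_1\oplus\dots\oplus Z_J,\qquad\dim E=2n,\quad b\le\dim Z_j<2b,\quad J\ge3n .
\]

Take $r$ \emph{grids}, each made of $N\times N$ \emph{cells}. Give $E$ a basis with two vectors $e_c,f_c$ for each cell $c$, and let $\|\cdot\|_1$ be the $\ell_1$ norm in this basis. The \emph{space of a grid} is the span of its $e_c$ and $f_c$. On the span of the $f_c$ of each grid, define symmetric matrices $A$ and $B$ by
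\begin{align*}
A_{cc}&=R/(8n),\\
A_{cc'}&=\alpha\quad\text{if $c\ne c'$ lie in the same row of the grid},\\
B_{cc'}&=\beta\quad\text{if $c\ne c'$ lie in the same column of the grid},
\end{align*}
with all other entries zero. Each cell $c$ contributes six \emph{grid points}:
\begin{align*}
&\pm e_c+\tau^{-1}Af_c&&\text{(two points of the first kind)},\\
&\pm f_c\pm\tau e_c+Bf_c&&\text{(four points of the second kind)}.
\end{align*}
We call $\tau^{-1}Af_c$ and $Bf_c$ the \emph{shifts}. Both have $\ell_1$ norm at most $\kappa$. Finally let
\[
q=\frac Pn\sum_{c}f_c,
\]
where the sum runs over all cells of all grids. The set $X$ consists of the grid points, the two points $\pm q$, and the Euclidean unit spheres of $Z_1,\dots,Z_J$.

\medskip
Fix a simplex $T$ of $X$. By \eqref{total}, we must show that $\sum_v\eta_v\ge2-O(1/P)$. We may assume that $\lambda(T,X)\le d+2$, that is,
\begin{equation}\label{assume}
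\sum_v(m_v-1)\le0 .
\end{equation}

Every point of $X$ lies in exactly one of the summands $E,Z_1,\dots,Z_J$, and the vertices in each summand span it. So one summand, which we call \emph{heavy}, has one vertex more than its dimension. In each of the others, which we call \emph{light}, the vertices form a linear basis. Since $\sum a_vv=0$, we have $a_v=0$ for all vertices in light summands.

We will use the following identity several times. Suppose a set $V$ of vertices is a linear basis of a subspace $U$. Let $(v^*)_{v\in V}$ be the dual basis, let $g=\sum_{v\in V}v^*$, and put $v^*=0$ for vertices outside $V$. Then for every vertex $v$,
\begin{equation}\label{basis}
\ell_v(x)=v^*(x)+a_v(1-g(x))\qquad(x\in U),
\end{equation}
because both sides are affine and agree on $V\cup\{0\}$.

\begin{lem}\label{depth}
Every vertex satisfies $|a_v|\le\tau m_v$.
\end{lem}

\begin{proof}
Consider a light summand $Z_j$ of dimension $b'$, and apply \eqref{basis} to its vertices. They satisfy $m_v\ge|v^*|\ge1$, where $|\cdot|$ is the Euclidean norm. Let $\Pi$ be the orthogonal projection of $Z_j$ onto $\ker g$. These vertices have $|v|=g(v)=1$, so $|\Pi v|^2=1-|g|^{-2}$, and
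\[
b'-1=\tr\Pi=\sum_{v\in Z_j}v^*(\Pi v)\le\sqrt{1-|g|^{-2}}\sum_{v\in Z_j}m_v .
\]
If $|g|\le\Gamma+1$, it follows that
\[
\sum_{v\in Z_j}m_v\ge(b'-1)\Bigl(1+\frac1{2(\Gamma+1)^2}\Bigr)\ge b'+1 .
\]
At most $2n+2b$ vertices lie outside the light $Z_j$. If all the light $Z_j$ had $|g|\le\Gamma+1$, we would get $\sum_v(m_v-1)\ge J-1-2n-2b>0$, contrary to \eqref{assume}.

So some light $Z_j$ has $|g|>\Gamma+1$, and $1-g$ takes both values $\pm\Gamma$ on its sphere. By \eqref{basis}, $m_v\ge\Gamma|a_v|$ for each vertex outside this sphere. The vertices on it have $a_v=0$.
\end{proof}

Call two distinct vertices \emph{twins} if they are grid points of the same kind from the same cell, or if they are $q$ and $-q$.

\begin{lem}\label{local}
Every vertex $v$ satisfies
\begin{equation}\label{lip}
\eta_v\ge m_v/2-1\qquad\text{and}\qquad|L_v(z)|\le2m_v\|z\|_1\quad(z\in E).
\end{equation}
Moreover, $\eta_v\ge0$ if $v$ is not a grid point, $\eta_v\ge-8\kappa$ if $v$ is a grid point, and $\eta_v\ge6249$ if $v$ has a twin.
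\end{lem}

\begin{proof}
The first inequality follows from Lemma \ref{depth}. Let $\nu$ be the maximum of $|L_v|$ over all unshifted points $\pm e_c$ and $\pm f_c\pm\tau e_c$. Their convex hull contains every $\pm e_c$ and $\pm f_c$, so $|L_v(z)|\le\nu\|z\|_1$ on $E$. They form a symmetric set, so $m_v\ge(1-\kappa)\nu-|a_v|$. Lemma \ref{depth} now gives $\nu\le2m_v$, which proves \eqref{lip}.

If $v$ is not a grid point, then $-v\in X$ and $\eta_v\ge0$. If $v$ is a grid point, there is $x\in X$ such that $v+x$ is twice its shift. Then $\eta_v\ge-4\kappa m_v$ by \eqref{surplus} and \eqref{lip}. This is at least $-8\kappa$ when $m_v\le2$. When $m_v>2$, we have $\eta_v>0$ by \eqref{lip}.

If $v'$ is a twin of $v$, then $v-v'$ or $v+v'$ has $\ell_1$ norm at most $2\tau+2\kappa\le3\tau$. Since
\[
1=L_v(v-v')=2a_v+L_v(v+v'),
\]
in either case $1\le8\tau m_v$. Thus $\eta_v\ge1/(16\tau)-1=6249$.
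\end{proof}

Let $\eta_*\ge0$ be the total surplus of the vertices in $\{q,-q\}$. Put
\[
\Theta=P(a_{-q}-a_q),\qquad\theta=\Theta/n,
\]
where $a_x=0$ if $x$ is not a vertex. Lemmas \ref{depth} and \ref{local} give $|a_v|\le\eta_v+1$, so
\begin{equation}\label{Theta}
|\Theta|\le P(\eta_*+2).
\end{equation}
For a given grid let $\one$ be the sum of its $f_c$. Taking the component of $\sum a_vv=0$ in the space of this grid gives
\begin{equation}\label{balance}
\sum_{v\text{ in the grid}}a_vv=\theta\one .
\end{equation}

Call a grid \emph{regular} if each of its cells contains exactly one vertex of each kind. These vertices can be written uniquely as
\[
x_c=\epsilon_ce_c+\tau^{-1}Af_c,\qquad y_c=s_c(f_c-\tau t_c\epsilon_ce_c)+Bf_c,
\]
with $\epsilon_c,s_c,t_c\in\{\pm1\}$. For $\sigma\in\{\pm1\}$ define
\[
F_\sigma(s,t)=2Ps^2+R(\tfrac18-t)(\sigma-3t)+\tau\Theta(\sigma-t).
\]
The next lemma is the main estimate.

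\begin{lem}\label{regular}
Let $\bar s,\bar t$ be the averages of $s_c,t_c$ over a regular grid. The vertices in the grid form a basis of its space, and the associated functional $g$ satisfies
\begin{equation}\label{flux}
g(\one)=N^2\bigl(\bar s+\tau\bar t+O(\kappa)\bigr),\qquad\sum_{v\text{ in the grid}}a_v=\theta g(\one).
\end{equation}
For both choices of $\sigma$,
\begin{equation}\label{main}
r\sum_{v\text{ in the grid}}\eta_v\ \ge\ F_\sigma(\bar s,\bar t)-O\Bigl(\frac{1+\eta_*}{P}\Bigr).
\end{equation}
\end{lem}

\begin{proof}
Define matrices $H$ and $G$ on the span of the $f_c$ of the grid by
\[
Hf_c=s_cBf_c+t_cAf_c,\qquad Gf_c=-2s_cBf_c+(\sigma-3t_c)Af_c .
\]
All their absolute row and column sums are $O(\kappa)$. So $W=(I+H)^{-1}$ exists, and the same bound holds for $W-I$. In particular $(W\one)_c=1+O(\kappa)$.

We have $s_cy_c+\tau t_cx_c=(I+H)f_c$. Hence every $z$ in the span of the $f_c$ satisfies
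\[
z=\sum_c(Wz)_c\,(s_cy_c+\tau t_cx_c).
\]
The span of the $2N^2$ vertices thus contains all the $f_c$, and then all the $e_c$, so the vertices form a basis. For such $z$ we get $g(z)=\sum_c(Wz)_c(s_c+\tau t_c)=O(\|z\|_1)$. This formula and \eqref{balance} give \eqref{flux}, and also
\[
a_{y_c}=s_c\theta(W\one)_c,\qquad a_{x_c}=\tau t_c\theta(W\one)_c .
\]
By \eqref{basis}, $L_{y_c}(z)=s_c\Lambda_c(z)$ and $L_{x_c}(z)=\tau t_c\Lambda_c(z)$, where
\[
\Lambda_c(z)=(Wz)_c-\theta(W\one)_c\,g(z)=(Wz)_c+O(|\theta|\,\|z\|_1).
\]

We test \eqref{surplus} on the following points of $X$:
\[
x_c'=-\epsilon_ce_c+\tau^{-1}Af_c,\qquad y_c'=-s_c(f_c-\tau\sigma\epsilon_ce_c)+Bf_c .
\]
They satisfy
\[
x_c+x_c'=2\tau^{-1}Af_c,\qquad y_c+y_c'=2Bf_c+s_c(\sigma-t_c)(\tau x_c-Af_c).
\]
Using $L_{y_c}(x_c)=-a_{y_c}$, we obtain
\begin{align*}
\eta_{x_c}&\ge-2t_c\Lambda_c(Af_c),\\
\eta_{y_c}&\ge-2s_c\Lambda_c(Bf_c)+(\sigma-t_c)\bigl(\Lambda_c(Af_c)+\tau\theta(W\one)_c\bigr).
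\end{align*}
The two right sides add up to $\Lambda_c(Gf_c)+\tau\theta(\sigma-t_c)(W\one)_c$. Sum over the cells and multiply by $r$. Since $rN^2\theta=\Theta$, this gives
\begin{equation}\label{trace}
r\sum_{v\text{ in the grid}}\eta_v\ge r\tr(WG)+\tau\Theta(\sigma-\bar t)-O(\kappa|\Theta|).
\end{equation}

Write $W=I-H+HWH$ and treat the three terms in turn. First,
\[
r\tr G=\tfrac R8(\sigma-3\bar t).
\]
Second, $A$ and $B$ are symmetric with disjoint supports, so
\[
-\tr(HG)=2\sum_{c,c'}(B_{cc'})^2s_cs_{c'}+\sum_{c,c'}(A_{cc'})^2(3t_c-\sigma)t_{c'} .
\]
Replacing $(B_{cc})^2$ by $\beta^2$ and $(A_{cc})^2$ by $\alpha^2$ changes the right side by $O(N^2\beta^2)=O(1/(rP))$. It then becomes
\[
2\beta^2\sum_{\text{columns}}\Bigl(\sum s_c\Bigr)^2+\alpha^2\sum_{\text{rows}}\Bigl(3\Bigl(\sum t_c\Bigr)^2-\sigma N\sum t_c\Bigr),
\]
where each inner sum runs over one column or row of the grid. By the Cauchy--Schwarz inequality, together with $N^3\beta^2=P/r$ and $N^3\alpha^2=R/r$,
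\[
-r\tr(HG)\ge2P\bar s^2+R\bar t(3\bar t-\sigma)-O(1/P).
\]
Third, $H$ and $G$ have at most $2N^3$ nonzero entries, each $O(\beta)$. So their Frobenius norms are $O(\sqrt{P/r})$. The row and column sums show that $HW$ has Euclidean operator norm $O(\kappa)$. Hence
\[
r\,|\tr(HWHG)|=O(\kappa P)=O(1/P).
\]
Substituting these three estimates and \eqref{Theta} in \eqref{trace} proves \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Call a grid \emph{crowded} if it contains twins, and \emph{sparse} if it is neither crowded nor regular. A sparse grid has fewer than $2N^2$ vertices. The grid vertices together with $q$ span $E$, so at most one grid is sparse.

A grid contains at most $2N^2$ vertices without a twin, and $\kappa N^2=1$. By Lemma \ref{local}, a sparse grid therefore has total surplus at least $-16$, and a crowded grid at least $6000$. Choosing $\sigma$ with $\sigma\Theta\ge0$ gives $F_\sigma\ge-\frac92R=-576$ on $[-1,1]^2$. By \eqref{main}, the regular grids together have surplus at least $-577-\eta_*/2$. If $h$ grids are crowded, then
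\begin{equation}\label{rough}
\sum_v\eta_v\ge6000h+\eta_*/2-593 .
\end{equation}

\medskip
\noindent\textbf{Case 1: there are twins.}

Either $h\ge1$ or $\eta_*\ge6249$. So \eqref{rough} gives $\sum_v\eta_v>2$.

\medskip
\noindent\textbf{Case 2: there are no twins, and one grid is sparse.}

There are at most $2n-1$ grid vertices, and at most one of $\pm q$ is a vertex. Hence $E$ is light, and some $v\in\{q,-q\}$ is a vertex. Since $a_v=0$, the functional $L_v$ vanishes at all other vertices, and so on the space of every regular grid. The component of $v$ in the space of the sparse grid has $\ell_1$ norm $P/r=P^{-6}$. By \eqref{lip},
\[
1=L_v(v)\le2m_vP^{-6},\qquad\text{so}\qquad\eta_*\ge P^6/4-1 .
\]
Again \eqref{rough} gives $\sum_v\eta_v>2$.

\medskip
In the two remaining cases there are no twins and all grids are regular. Let $s,t$ be the averages of $s_c,t_c$ over all $n$ cells. Put
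\[
D=R(\tfrac18-t)+\tau\Theta,
\]
and choose $\sigma$ with $\sigma D=|D|$. Then $F=F_\sigma(s,t)$ can be written in two ways:
\begin{align}
F&=2Ps^2+2Rt(t-\tfrac18)+|D|-tD\label{F1}\\
 &=2Ps^2+2\tau\Theta t+|D|-3tD.\label{F2}
\end{align}
Let $\eta_Z\ge0$ be the total surplus of the vertices on the spheres. Average \eqref{main} over the $r$ grids and use the convexity of $F_\sigma$. The error $O(\eta_*/P)$ is absorbed by the surplus $\eta_*$ itself, so
\begin{equation}\label{fine}
\sum_v\eta_v\ge F+\eta_Z-O(1/P).
\end{equation}
It remains to show that $F+\eta_Z\ge2-O(1/P)$.

In \eqref{F1} we always have $|D|-tD\ge0$ and $2Rt(t-\frac18)\ge-1$. If $|t|\ge1/4$, then $F\ge2Rt(t-\frac18)\ge8$. If $|s|\ge\tau/32$, then $F\ge2Ps^2-1\ge2$. So we may assume $|t|<1/4$ and $|s|<\tau/32$. Then \eqref{F2} gives
\begin{equation}\label{F3}
F\ge2Ps^2+2\tau\Theta t+|D|/4 .
\end{equation}

\medskip
\noindent\textbf{Case 3: all grids are regular, and $E$ is light.}

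Here $\Theta=0$, so \eqref{F3} gives $F\ge32|t-\frac18|\ge0$. If $t\le1/16$, then $F\ge2$.

Otherwise $s+\tau t\ge\tau/32$. The grid vertices form a basis of $E$, and by \eqref{flux} its functional $g$ satisfies
\[
g(q)=P\bigl(s+\tau t+O(\kappa)\bigr)\ge P\tau/64 .
\]
The heavy summand is some $Z_j$. It has at most $2b$ vertices, and their $a_v$ add up to $1$. By \eqref{basis}, $\sum_{v\in Z_j}\ell_v(q)=1-g(q)$. Hence $\sum_{v\in Z_j}m_v\ge P\tau/64-1$, and
\[
\eta_Z\ge\sum_{v\in Z_j}\eta_v\ge P\tau/64+1-2b\ge2 .
\]

\medskip
\noindent\textbf{Case 4: all grids are regular, and $E$ is heavy.}

Exactly one of $\pm q$ is a vertex, and its $a_v$ equals $\pm\Theta/P$. By \eqref{flux},
\[
1=\sum_va_v=\Theta(s+\tau t+\rho)\qquad\text{for some }|\rho|\le2/P .
\]
Thus $\tau\Theta t=1-\Theta(s+\rho)$. We also have $|\Theta|\le(|D|+R)/\tau$ and $|s+\rho|\le\tau/8$. Now \eqref{F3} gives
\begin{align*}
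F&\ge2+2Ps^2-\frac{2(|D|+R)}{\tau}\,|s+\rho|+\frac{|D|}4\\
 &\ge2+2Ps^2-\frac{2R}{\tau}\Bigl(|s|+\frac2P\Bigr)\\
 &\ge2-\frac{R^2}{2\tau^2P}-\frac{4R}{\tau P}.
\end{align*}

\medskip
In every case $\sum_v\eta_v\ge2-O(1/P)$. Since $1/P=O(d^{-1/11})$, the theorem follows from \eqref{total}.
\end{proof}

\section{Conclusion}
The optimal positive dilation factor in John's theorem for simplices is $d+2-o(1)$, and it is strictly less than $d+2$ in every dimension. We have not determined the order of the difference $d+2-\lambda_d$: our bounds place it between a doubly exponentially small quantity and $O(d^{-1/11})$. We also leave open whether the additive constant $2$ is needed when $X$ is convex.

\end{document}
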